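# Age-of-Information in Multi-Path Network Communication: Constant Ratios, Inapproximability, and an Approximation Scheme with One Extra Slot

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the deterministic slotted model of Liu, Zeng and Chen, in which a batch of splittable data crosses a directed network with unlimited buffers once per period. The goal is to minimize peak or average Age-of-Information (AoI) with throughput in a range $[R_l,R_u]$. Their approximation ratios are $1+\epsilon+2R_u/R_l$ and $1+\epsilon+3R_u/R_l$. We obtain $3/2+\epsilon$ and $5/3+\epsilon$, meeting all constraints, in time polynomial in the input size and $1/\epsilon$. The same algorithm has ratio $1+\epsilon$ whenever some optimal throughput exceeds $R_l$. On every feasible instance it comes within $1+\epsilon$ of the optimum if the period may exceed its upper limit by a single slot. That slot cannot be saved: unless P = NP, no constant ratio below $9/8$ for peak AoI, or below $8/7$ for average AoI, is achievable in polynomial time.

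## 1 Introduction

Age-of-Information measures how old the newest complete update at a receiver is. Liu, Zeng and Chen [1] studied it for updates that are batches of data, generated periodically and spread over many paths. Both the period and the routing are optimized. The two resulting problems are Minimizing Peak AoI (MPA) and Minimizing Average AoI (MAA).

**Motivations.** Both problems are NP-hard and solvable in pseudo-polynomial time [1, Thm. 5.6]. The polynomial-time guarantees of [1, Thm. 6.2] are never better than 3 and 4, and they grow without bound as the throughput range widens. This leaves open whether an absolute constant is possible, and whether the pseudo-polynomial algorithm can be turned into an approximation scheme.

**Table 1: Polynomial-time guarantees and lower bounds.**

| Setting | MPA | MAA |
|---|---|---|
| All constraints met [1] | $1+\epsilon+2R_u/R_l$ | $1+\epsilon+3R_u/R_l$ |
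| All constraints met (this paper) | $3/2+\epsilon$ | $5/3+\epsilon$ |
| All constraints met, some optimal throughput above $R_l$ (this paper) | $1+\epsilon$ | $1+\epsilon$ |
| Period limit relaxed by one slot (this paper) | $1+\epsilon$ | $1+\epsilon$ |
| Impossible without relaxation unless P = NP (this paper) | $9/8-\epsilon$ | $8/7-\epsilon$ |

Tab. 1 summarizes our **contributions**.

▷ We give one algorithm with ratios $3/2+\epsilon$ and $5/3+\epsilon$ for every throughput range. Its output is also within $1+\epsilon$ of every feasible solution whose throughput exceeds $R_l$ (Thm. 6.1).

▷ We deduce a fully polynomial approximation scheme that delivers the whole batch, respects every bandwidth, and exceeds the period limit by at most one slot (Cor. 6.2).

▷ We rule out an approximation scheme for the unrelaxed problems unless P = NP, even when $R_l=R_u$ and all bandwidths are $1/2$ or $1$ (Thm. 5.3).

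## 2 Related Work

*Batch-based AoI.* The closest work is [1] and its journal version [2]. We know of no earlier ratio for MPA or MAA that is independent of $R_u/R_l$, and of no earlier constant-factor inapproximability result.

*Flows over time.* A single batch is routed optimally by a quickest flow [3, 4]. Period one is the min-max-delay flow problem, which has an approximation scheme [5]. In between, successive batches compete for bandwidth like different commodities.

Fleischer and Skutella [6] approximate multicommodity flows over time by length-bounded static flows and by coarsening time. We borrow their ideas of averaging a flow and stretching time. With coarsening, a relative overload $\eta$ costs time polynomial in $1/\eta$. One extra slot absorbs only $\eta=1/T$, where the period $T$ may be exponentially large. We therefore use piecewise polynomial rates, whose cost is polynomial in $\log(1/\eta)$.

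*Parametric linear programs.* Bresler, Guo and Polyanskiy [7] proved it coNP-complete to decide whether a linear program is feasible for all values of one parameter. Our Lem. 5.1 is a variant for bounded sequences, which we prove from scratch. It draws on three known ideas: forcing discrete choices with one square [8], expanding the square by tent maps [9], and Bernstein's binomial weights. Encoding linear constraints by two commodities on saturated links goes back to Itai [10].

## 3 System Model

### 3.1 Preliminary

We use the model of [1]. A directed graph $G=(V,E)$ has a sender $s$ and a receiver $r$. Link $e$ has bandwidth $b_e>0$ per slot and integer delay $d_e\ge1$. Nodes may hold any amount of data. All inputs are rational and written in binary. We delete links into $s$ and out of $r$.

A batch of size $D$ appears at $s$ every $T$ slots. A *trip* is an $s$–$r$ walk $e_1,\dots,e_k$ with integer departure offsets $t_1\ge0$ and $t_{i+1}\ge t_i+d_{e_i}$. It arrives at offset $t_k+d_{e_k}$. A solution $f$ divides the batch among trips, identically in every period. Its *maximum delay* $\mathcal M(f)$ is its latest arrival. A loop can be replaced by waiting, so allowing walks does not change any optimum.

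Let $x_e(t)$ be the amount of one batch entering $e$ at offset $t$. A *$(T,M)$-schedule* is a family $x_e:\mathbb Z\to\mathbb R_{\ge0}$, with $x_e$ zero outside $[0,M-d_e]$, such that

$$\sum_{k\in\mathbb Z}x_e(t+kT)\le b_e\qquad\text{for all }e,t,\tag{1}$$

and, for all $v\ne s,r$ and all $t$,

$$B^x_v(t):=\sum_{u\le t}\Big(\sum_{e\in \mathrm{In}(v)}x_e(u-d_e)-\sum_{e\in \mathrm{Out}(v)}x_e(u)\Big)\ge0,\qquad B^x_v(M)=0.\tag{2}$$

Its *value* is the total amount leaving $s$. Let $F(T,M)$ be the largest value.

This is the time-expanded linear program of [1]. By flow decomposition, a solution with period $T$ and maximum delay at most $M$ exists exactly when $F(T,M)\ge D$ [1, Lem. 5.3]. Our algorithm outputs a schedule in which each $x_e$ is piecewise polynomial with rational coefficients.

### 3.2 Problem Definition

Put $\gamma=1$ for MPA and $\gamma=1/2$ for MAA. By [1, Lem. 4.1], the AoI of a solution $f$ with period $T$ is

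$$\Lambda(f)=\mathcal M(f)+\gamma(T-1).$$

As in [1], $T_{\min}=D/R_u$ and $T_{\max}=D/R_l$ are positive integers. An integer $T\in[T_{\min},T_{\max}]$ is *admissible*. It is *feasible* if, in addition, some solution has period $T$.

For feasible $T$, let $M_T$ be the least maximum delay and let $\Lambda_T=M_T+\gamma(T-1)$. The objective is $\mathrm{OPT}=\min_T\Lambda_T$. Since $M_T\ge1$,

$$M_T\le\Lambda_T\quad\text{and}\quad\gamma T\le\Lambda_T.\tag{3}$$

We use three published algorithms.

* **(A1)** [3, 4] For a single batch, one can find in polynomial time the least delivery time $M_Q$ and a piecewise constant flow attaining it.
* **(A2)** [5] Suppose a static flow of value $R$ exists. In time polynomial in the input size and $1/\delta$, one can find such a flow, given on paths, whose largest path delay is within $1+\delta$ of the minimum.
* **(A3)** [11, Thm. 6.4.9] A linear function can be optimized exactly in polynomial time over a rational polytope whose inequalities have polynomial encoding length and can be separated in polynomial time.

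## 4 Compare Solutions across Periods

The first lemma relates periodic solutions to static flows. It is essentially contained in [1, Sec. 6].

> **Lemma 4.1.** If $T^*$ is feasible and $T\ge T^*$, there is a static flow of value $D/T$ on simple paths of delay at most $M_{T^*}$. Conversely, a static flow of value $D/T$ on paths of delay at most $\ell$ gives a $(T,\ell+T-1)$-schedule of value $D$.

*Proof.* See Appendix 8.1. ∎

In particular, $M_T\le|V|d_{\max}+T-1$ for every feasible $T$, where $d_{\max}=\max_e d_e$. The next lemma shows that stretching time creates proportional room for data.

> **Lemma 4.2.** Let $T'\ge T$ be positive integers and $\rho=T'/T$. Then $F(T',\lceil\rho M\rceil)\ge\rho F(T,M)$.

*Proof.* See Appendix 8.2. ∎

One extra slot thus compensates for losing a factor $1+1/T$ in value.

## 5 What Can Be Computed for a Fixed Period

We first show that the delay is hard to approximate when the whole batch must be delivered. We then show that it becomes easy once an exponentially small fraction may be lost.

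### 5.1 MPA and MAA Are Hard to Approximate

Let $S$ be the shift operator, $(Sy)(t)=y(t-1)$. An *$L$-ramp* is a sequence $q:\mathbb Z\to[0,1]$ equal to $0$ for $t<0$ and to $1$ for $t\ge L$. A *ramp system* is a list of pointwise inequalities

$$\sum_{(i,c)\in I_j}S^cq_i\ \ge\sum_{(i,c)\in O_j}S^cq_i .$$

Here $I_j$ and $O_j$ are explicitly listed multisets of equal size, and $c\in\{0,1,2,3\}$. The system is *solvable at* $z\in(0,1)$ if it holds after replacing $S$ by $z$ and the $q_i$ by suitable positive numbers $Q_i$.

> **Lemma 5.1.** From a CNF formula $\Phi$ one can compute in polynomial time a ramp system and an integer $L$ such that:
>
> (a) if $\Phi$ is unsatisfiable, the system has a solution in $L$-ramps;
>
> (b) if $\Phi$ is satisfiable, there is a $z\in(0,1)$ at which the system is not solvable.

*Proof.* See Appendix 8.3. ∎

In a network, a ramp describes how a saturated link passes from one stream of data to another.

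> **Lemma 5.2.** Given a ramp system and $L\ge1$, one can compute in polynomial time an integer $K\ge9$ and, for any integer $H\ge K+L$, a feasible instance with $T_{\min}=T_{\max}=2H$ and bandwidths in $\{1/2,1\}$, such that:
>
> (a) if the system has a solution in $L$-ramps, then $M_{2H}\le6H+K+L+1$;
>
> (b) if $M_{2H}\le7H+K-5$, the system is solvable at every $z\in(0,1)$.

*Proof.* See Appendix 8.4. ∎

> **Theorem 5.3.** Fix $\epsilon\in(0,1/8)$. Unless P = NP, no polynomial-time algorithm approximates OPT within $9/8-\epsilon$ for MPA, or within $8/7-\epsilon$ for MAA. This holds even for feasible instances with $R_l=R_u$ and bandwidths in $\{1/2,1\}$.

*Proof.* Apply the two lemmas with $H=\lceil(K+L+1)/\epsilon\rceil$. If $\Phi$ is unsatisfiable, then $\mathrm{OPT}\le(6+2\gamma+\epsilon)H$. If it is satisfiable, then

$$\mathrm{OPT}\ge7H+K-4+\gamma(2H-1)\ge(7+2\gamma)H.$$

The ratio of these bounds exceeds $\frac{7+2\gamma}{6+2\gamma}-\epsilon$, so such an algorithm would decide satisfiability. ∎

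The theorem concerns the optimal value, so it does not depend on how solutions are represented.

### 5.2 Design Schedules with Exponentially Small Loss

> **Lemma 5.4.** Let $T,M$ be positive integers and $\delta,\eta\in(0,1]$. One can compute a $(T,\lfloor(1+\delta)M\rfloor)$-schedule of value at least $F(T,M)/(1+\eta)$ in time polynomial in the network's encoding length, $\log T$, $\log M$, $1/\delta$ and $\log(1/\eta)$.

*Proof.* See Appendix 8.5. ∎

The reason is that constraint (1) is invariant under shifts. Averaging an optimal schedule $N$ times over short shifts therefore keeps it feasible with a slightly longer horizon. On each of $O(1/\delta)$ intervals, the result is then a polynomial of degree below $N$, up to an error exponentially small in $N$. We optimize over all piecewise polynomial schedules of this kind.

## 6 An Approximation Algorithm

Given $\epsilon\in(0,1]$, set

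$$\delta=\epsilon/16,\qquad \eta=1/T_{\max},\qquad M_U=2(|V|d_{\max}+T_{\max}),$$

$$\Gamma=\{\lfloor(1+\delta)^j\rfloor:j\ge0\},\qquad \mathcal P=(\Gamma\cap[T_{\min},T_{\max}])\cup\{T_{\max}\}.$$

For every positive integer $a$, the set $\Gamma$ meets $[a,(1+\delta)a]$. For admissible $a$, so does $\mathcal P$. The *label* of a $(T,M)$-schedule is $M+\gamma(T-1)$, an upper bound on its AoI.

**Algorithm 1.** Steps 1–4 generate candidate schedules.

1. Run (A1). If $M_Q\le T_{\max}$, repeat its flow with period $\max\{T_{\min},M_Q\}$.
2. For each $T\in\mathcal P$ for which a static flow of value $D/T$ exists, run (A2) and convert the result by Lem. 4.1.
3. For all admissible $T<1/\delta$ and all positive integers $M<1/\delta^2$, maximize the value subject to (1)–(2) exactly.
4. For all $T\in\mathcal P$ and $M\in\Gamma\cap[1,M_U]$, apply Lem. 5.4.
5. Among the candidates of value at least $D$, take one of least label. Scale it to value $D$ and return it.

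> **Theorem 6.1.** On every feasible instance of MPA or MAA, Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$, and returns a solution $f$ meeting all constraints. For every feasible period $T^*$,
>
> $$\Lambda(f)\le\begin{cases}(1+\epsilon)\,\Lambda_{T^*}&\text{if }T^*<T_{\max},\\[2pt] \big(1+\frac1{1+\gamma}+\epsilon\big)\Lambda_{T^*}&\text{if }T^*=T_{\max}.\end{cases}$$

*Proof.* See Appendix 8.6. ∎

> **Corollary 6.2.** On feasible instances, the following are achievable in time polynomial in the input size and $1/\epsilon$:
>
> (i) ratio $3/2+\epsilon$ for MPA and $5/3+\epsilon$ for MAA;
>
> (ii) ratio $1+\epsilon$, provided some optimal throughput exceeds $R_l$;
>
> (iii) AoI at most $(1+\epsilon)\mathrm{OPT}$, with the whole batch delivered, all bandwidths respected, and a period in $[T_{\min},T_{\max}+1]$.

*Proof.* Let $T^*$ be an optimal period, chosen below $T_{\max}$ in (ii). For (iii), run the algorithm with upper limit $T_{\max}+1$, so that the first case of Thm. 6.1 applies to $T^*$. ∎

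## 7 Conclusion

Peak and average AoI admit approximation ratios that do not depend on the throughput range. One additional slot in the period gives a fully polynomial approximation scheme, and without it no scheme exists unless P = NP. The exact thresholds remain open. They lie in $[9/8,3/2]$ for MPA and in $[8/7,5/3]$ for MAA. Step 4 uses the ellipsoid method, and we make no claim about its practical speed.

## 8 Appendix

### 8.1 Proof of Lem. 4.1

Take a solution on simple paths with period $T^*$ and maximum delay $M_{T^*}$. Give each path a rate equal to its total amount divided by $T$. By (1), link $e$ receives rate at most $T^*b_e/T\le b_e$.

Conversely, feed each path at its static rate at offsets $0,\dots,T-1$, with no later waiting. A path then uses each residue modulo $T$ once on each of its links, so (1) holds. The last data arrive by $\ell+T-1$. ∎

### 8.2 Proof of Lem. 4.2

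Decompose an optimal $(T,M)$-schedule $x$ into trips. For $\theta\in[0,1)$, move every departure offset $t$ to $\phi(t)=\lfloor\rho(t+\theta)\rfloor$. Since $\phi(t+d)\ge\phi(t)+d$ for integers $d\ge0$, trips remain trips. They arrive by $\phi(M-1)+1\le\lceil\rho M\rceil$.

Averaging over uniform $\theta$ preserves the value and gives the rates

$$x'_e(j)=\int_{j/\rho}^{(j+1)/\rho}x_e(\lfloor u\rfloor)\,du.$$

Adding $T'$ to $j$ shifts the interval by $T$. Hence $\sum_kx'_e(j+kT')\le b_e/\rho$, and $\rho x'$ is the required schedule. ∎

### 8.3 Proof of Lem. 5.1

Let $\Phi$ have variables $X_1,\dots,X_k$ and $m$ nonempty clauses. Put $n=4k+m+4$, $J=4^n$ and $L=J+1$. Consider the following homogeneous system in sequences $g,\varphi,u_i,h_i,a_i^\pm,\lambda_C$:

$$g=(1+S)^2\varphi,\quad u_0=S(1+S)\varphi,\quad h_0\le S^2\varphi,\quad h_n=-g,\quad u_n\le g.\tag{4}$$

For $1\le i\le n$,

$$a_i^\pm\ge0,\quad a_i^+-a_i^-=2u_{i-1}-g,\quad u_i=a_i^++a_i^-,\quad 4h_{i-1}=4u_{i-1}-g+h_i.\tag{5}$$

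For the clauses $C$,

$$\lambda_C\le a_{2j}^-+a_{2j+1}^-\ \text{ if }X_j\in C,\qquad \lambda_C\le a_{2j}^++a_{2j+1}^-\ \text{ if }\neg X_j\in C,\qquad 2\sum_C\lambda_C\ge g.\tag{6}$$

Substitute $g=(1-S)q_0$, and $y=2q_y-(1+S)q_0$ for every other unknown $y$. The coefficients in each substitution sum to zero. Now split each equation into two inequalities and write integer coefficients as repeated terms. The result is a ramp system of polynomial size.

For real numbers satisfying (5) with $g=1$, we have $(2u_{i-1}-1)^2=u_i^2-4a_i^+a_i^-$. Therefore

$$h_{i-1}-u_{i-1}^2=\tfrac14(h_i-u_i^2)+a_i^+a_i^-.\tag{7}$$

**First**, suppose $\Phi$ is unsatisfiable. It suffices to solve (4)–(6) with $g$ a probability distribution on $\{0,\dots,J\}$ and $|y|\le g$ for every other unknown. Indeed, let $q_0$ be the distribution function of $g$. Then $q_y=(y+q_0+Sq_0)/2$ lies between $Sq_0$ and $q_0$, so all these sequences are $L$-ramps.

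Take $\varphi(t)=2^{-J}\binom{J-2}{t}$, so that $g(t)=2^{-J}\binom Jt$ and $0\le\varphi\le g$. All unknowns are zero outside $[0,J]$. Fix $t\in[0,J]$ and express all values at $t$ in units of $g(t)$. Then

$$u_0=\frac tJ,\qquad S^2\varphi=\frac{t(t-1)}{J(J-1)}\ge u_0^2-\frac1J.$$

Let $a_i^\pm$ be the positive and negative parts of $2u_{i-1}-1$, so that every $u_i\in[0,1]$. Define the $h_i$ by (5), starting from $h_n=-1$. By (7),

$$h_i=u_i^2-4^{i-n}(1+u_n^2)\in[-1,1].$$

In particular $h_0\le u_0^2-1/J$, so (4) holds.

Declare $X_j$ true exactly when $a_{2j}^-=0$. Some clause $C$ is then false. Each upper bound on $\lambda_C$ in (6) equals $u_{2j}+\max\{0,1-2u_{2j}\}\ge1/2$. Set $\lambda_C=1/2$ and all other $\lambda$'s to zero. This proves (a).

**Second**, suppose $\Phi$ has a satisfying assignment. Define signs by $\sigma_1=-1$, by $\sigma_{2j}=-1$ when $X_j$ is false, and by $\sigma_i=+1$ otherwise. Put $u_n^*=1/2$ and $u_{i-1}^*=(1+\sigma_iu_i^*)/2$. Every $u_i^*$ lies in $(0,1)$, and $u_0^*<1/2$. Hence $z=u_0^*/(1-u_0^*)$ lies in $(0,1)$.

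Assume the ramp system is solvable at $z$. The substitution gives real numbers satisfying (4)–(6) with $S=z$ and $g=(1-z)Q_0>0$. Normalize to $g=1$. Then (4) gives $u_0=z/(1+z)=u_0^*$ and $h_0\le u_0^2$. Iterating (7) and using $0\le u_n\le1$, we get

$$\sum_{i=1}^n4^{1-i}a_i^+a_i^-\le4^{-n}(1+u_n^2)\le2\cdot4^{-n}.$$

Thus $\mu_i:=\min\{a_i^+,a_i^-\}\le2^{i-n}$.

Put $\omega_i=|u_i-u_i^*|$, so that $\omega_0=0$. We have $u_i=|2u_{i-1}-1|+2\mu_i$ and $2u_{i-1}^*-1=\sigma_iu_i^*$. It follows that both $\omega_i$ and $a_i^{-\sigma_i}$ are at most $2\omega_{i-1}+2\mu_i$. By induction, both are at most $i\,2^{i+1-n}$. For $i\le2k+1$, this is at most $2^{4k+2-n}=2^{-m-2}$.

Each clause has a true literal, whose inequality in (6) reads

$$\lambda_C\le a_{2j}^{-\sigma_{2j}}+a_{2j+1}^{-\sigma_{2j+1}}\le2^{-m-1}.$$

Therefore $2\sum_C\lambda_C\le m2^{-m}<1$, contradicting (6). This proves (b). ∎

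### 8.4 Proof of Lem. 5.2

**Construction.** Every link has bandwidth 1 unless stated otherwise. For each unknown $q_i$, add two copies of the trivial inequality $q_i\ge q_i$, called its *return* and *middle* inequalities.

*Gates and lines.* Each occurrence of a term $(i,c)$ becomes a link $e$ of delay 1, called a *gate*, with shift $c_e=c$. The gate is an *input* if the occurrence is in some $I_j$, and an *output* otherwise. We identify occurrences with their gates.

Join the gates of $q_i$ into a directed path, *line $i$*, using one connector of delay 1 between consecutive gates. Their order is:

> return output, original inputs, middle input, middle output, original outputs, return input.

Let $\ell_i\ge7$ be the total delay of line $i$. Let $\pi_e$ be the delay from the start of the line to the tail of gate $e$. Put $K=2+\max_i\ell_i$ and $M_0=5H+K+2$.

*Hubs.* Each inequality has a *hub* node. The head of each of its inputs $e$ is linked to the hub with delay $H-\pi_e-1+c_e$. The hub is linked to the tail of each of its outputs $e$ with delay $H+\pi_e-c_e$.

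*Entries and exits.* Each of these uses a new node $v'$ and links $(s,v')$ and $(v',r)$ of delay 1.

* An *entry of delay $\tau$ at $v$* adds a link $(v',v)$ of delay $\tau-1$, and gives $(v',r)$ bandwidth $1/2$.
* An *exit of delay $\tau$ at $v$* adds a link $(v,v')$ of delay $\tau-1$, and gives $(s,v')$ bandwidth $1/2$.

We call the path $s,v',r$ a *bypass*. Attach the following:

| Type | Position | Delay |
|---|---|---|
| line entry | start of line $i$ | $2$ |
| line exit | end of line $i$ | $5H+K-\ell_i$ |
| gate entry | tail of each input $e$ | $3H+2+\pi_e$ |
| gate exit | head of each output $e$ | $K-\pi_e-1$ |

All link delays are positive. There are equally many entries and exits, say $\nu$. The total bandwidth out of $s$ and the total bandwidth into $r$ therefore both equal $R=3\nu/2$. Set $R_l=R_u=R$ and $D=2HR$.

The instance is feasible by Lem. 4.1. Indeed, match inputs with outputs at each hub, and send static rate $1/2$ along each matched pair, each line and each bypass.

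*Local time.* Data entering gate $e$ at offset $t+2+\pi_e$ are said to cross it at *local time* $t$. The delays give four facts.

* Local time does not decrease along a line.
* Passing from input $e$ through a hub to output $e'$ increases it by at least $2H+c_e-c_{e'}\ge2H-3$.
* It is at least $0$ after a line entry, and at least $3H$ after a gate entry.
* To arrive by $M_0+W$, data must cross their last gate by local time $W$ if they use a line exit, and by $5H+W$ if they use a gate exit.

**Proof of (a).** Define the pulse $p_i=q_i-S^Hq_i$. Since $L\le H$, it takes values in $[0,1]$ and is supported in $[0,H+L-1]$. It also satisfies

$$\sum_tp_i(t)=H,\qquad \sum_kp_i(t+kH)=1\quad\text{for all }t.\tag{8}$$

Send $p_i(t)$ along all of line $i$ at local time $t$. In addition, on each input of line $i$, send $p_i(t)$ at local time $3H+t$, from its entry to its hub. On each output of line $i$, send $p_i(t)$ at local time $5H+t$, from its hub to its exit. After leaving $s$, these data wait only at hubs.

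Each gate carries two copies of $p_i$ that are an odd multiple of $H$ apart. By (8), its load modulo $2H$ is 1. Every other link carries at most one pulse.

For hub $j$, put $\psi=\sum_{I_j}S^cq_i-\sum_{O_j}S^cq_i$. This sequence is nonnegative and finitely supported. The backlog of the hub at offset $4H+2+t$ is $\sum_{t-H<u\le t}\psi(u)$, which is nonnegative and eventually zero.

Now add $H$ units on every bypass.

* At an entry, fill $(s,v')$ up to rate 1 at offsets $0,\dots,2H-1$. Forward the added data to $r$ at rate $1/2$ at offsets $2H,\dots,4H-1$.
* At an exit, use $(s,v')$ at rate $1/2$ at offsets $0,\dots,2H-1$. The pulse $p_i(t)$ enters $(v',r)$ at offset $M_0-1+t$. Send the added data as a copy of this pulse, $H$ slots earlier. By (8), the load is 1.

All links out of $s$ are now saturated, so the value is $D$. All data arrive by $M_0+H+L-1=6H+K+L+1$.

**Proof of (b).** Take a solution with maximum delay at most $M_0+2H-7=7H+K-5$.

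**First**, we determine its routes. All links at $s$ and $r$ are saturated. Hence, apart from the bypasses, each entry injects exactly $H$ units and each exit removes exactly $H$ units.

A trip using a line exit has all its local times at most $2H-7$. It can use neither a gate entry nor a hub, so it traverses one whole line. Thus each line carries $H$ units of *line data*, which exhaust its entry and its exit. All other non-bypass data go from gate entries to gate exits. Call them *cross data*.

A gate carries at most $2H$ units of a batch. Line data take $H$ of them, and the data of the gate's own entry or exit take the other $H$. So every gate is saturated in every slot, and each cross trip uses exactly one input followed by exactly one output.

A connector leads from an input to an output only at a middle pair. For every other inequality, all cross data on its gates therefore pass through its hub.

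**Second**, we extract ramps. Let $\alpha_e(t)$ be the amount of line data crossing gate $e$ at local time $t$. It is supported in $[0,2H-7]$. Define

$$q_e(t)=1-\alpha_e(t+H-3)\ \text{ for }t\ge0,\qquad q_e(t)=0\ \text{ for }t<0.$$

This is an $(H-3)$-ramp.

Fix an inequality $j$ that is not a middle inequality. For its gates, let $\beta_e(t)$ be the amount of cross data at local time $t+3H-3$ if $e$ is an input, and at local time $t+5H-3$ if $e$ is an output.

Cross data use these inputs at local times in $[3H,5H-4]$ and these outputs at local times in $[5H-3,7H-7]$. So $\beta_e$ is supported in $[0,2H-1]$. Saturation modulo $2H$ now gives $\beta_e(t)=q_e(t)$ for all $t\le H$.

The amount $\beta_e(t)$ reaches the hub no earlier than offset $4H-1+t+c_e$ if $e$ is an input. It leaves the hub no later than that offset if $e$ is an output. Hence, for $t\le H$,

$$\sum_{u\le t}\Big(\sum_{e\in I_j}q_e(u-c_e)-\sum_{e\in O_j}q_e(u-c_e)\Big)\ge0.\tag{9}$$

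For $u>H$ the summand is $|I_j|-|O_j|=0$. So (9) holds for all $t$.

**Third**, we compare gates on one line. For $t\ge0$ put $A_e(t)=\sum_{u\ge t}(1-q_e(u))$. This is the amount of line data crossing $e$ at local time at least $t+H-3$. It is therefore nondecreasing along the line.

For the return inequality and large $t$, (9) says that $A_e(0)$ at the first gate is at least its value at the last gate. Thus $A_e(0)$ is constant along the line. Whenever $e$ precedes $e'$ and $t\ge0$, it follows that

$$\sum_{u\le t}\big(q_{e'}(u)-q_e(u)\big)=A_{e'}(t+1)-A_e(t+1)\ge0.\tag{10}$$

**Finally**, fix $z\in(0,1)$. For a bounded sequence $y$ vanishing at negative times, put

$$\hat y=\sum_ty(t)z^t=(1-z)\sum_tz^t\sum_{u\le t}y(u).$$

Nonnegative partial sums thus imply $\hat y\ge0$. By (10), $\hat q_e$ is nondecreasing along each line. Let $Q_i>0$ be its value at the middle input of line $i$. Original inputs precede that gate and original outputs follow it. With (9), every original inequality gives

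$$\sum_{(i,c)\in I_j}z^cQ_i\ \ge\sum_{e\in I_j}z^{c_e}\hat q_e\ \ge\sum_{e\in O_j}z^{c_e}\hat q_e\ \ge\sum_{(i,c)\in O_j}z^cQ_i .$$

So the system is solvable at $z$. ∎

### 8.5 Proof of Lem. 5.4

Let $b_{\min}$ and $b_{\max}$ be the smallest and largest bandwidths. Put

$$M'=\lfloor(1+\delta)M\rfloor,\qquad h=\Big\lceil\frac{\delta M}{12}\Big\rceil,\qquad N=\Big\lceil\log_2\frac{8|V||E|M'b_{\max}}{\eta\,b_{\min}}\Big\rceil.$$

Write $\ell(u,v)$ for the shortest-path delay from $u$ to $v$. By decomposition into trips, a $(T,M')$-schedule uses $e=(u,v)$ only in the window

$$W_e=[\ell(s,u),\ M'-d_e-\ell(v,r)].$$

Partition each nonempty window into $O(1/\delta)$ *blocks* of at most $h$ consecutive slots. The first and last slots of the window each form their own block.

Call a $(T,M')$-schedule *regular* if on every block $x_e$ agrees with a polynomial of degree below $N$. We compute a regular schedule of maximum value.

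**First**, we show that this takes polynomial time. The variables are the $O(|E|N/\delta)$ coefficients. On a block with fewer than $N$ slots we restrict the degree to be below the number of slots, which loses nothing. Nonnegativity, (1) and (2) then define a polytope, which contains zero.

The coefficients of these constraints and of the objective are sums of powers over arithmetic progressions. They have polynomial encoding length and are computable by the power-sum formulas.

For separation, fix the variables. Both $x_e(t)$ and $B_v^x(t)$ are piecewise polynomial of degree at most $N$, with polynomially many pieces. The same holds for the left side of (1) on $0\le t<T$. Indeed, a block $[a,a']$ contributes the terms with

$$\lceil(a-t)/T\rceil\le k\le\lfloor(a'-t)/T\rfloor,$$

and each of these two limits changes at most once as $t$ varies.

A rational polynomial can be minimized over the integers of an interval in polynomial time. One locates the real roots of its derivative to within one unit, and tests the nearby integers and the endpoints. This gives a separation algorithm, so (A3) applies.

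It remains to exhibit a regular schedule of value at least $F(T,M)/(1+\eta)$.

**Second**, we smooth an optimal $(T,M)$-schedule $x$. Put

$$w=\lfloor\delta M/N\rfloor+1,\qquad U=\frac{1+S+\dots+S^{w-1}}{w},\qquad \bar x=U^Nx.$$

Then $\bar x$ is a convex combination of shifts of $x$ by at most $N(w-1)\le\delta M$. So it is a $(T,M')$-schedule of value $F(T,M)$.

Let $\Delta$ be the forward difference. We have $(\Delta Uy)(t)=(y(t+1)-y(t+1-w))/w$, and $\Delta$ commutes with $U$. Hence

$$\|\Delta^N\bar x_e\|_\infty\le(2/w)^Nb_{\max}.$$

On a block starting at $a$, Newton's formula reads

$$\bar x_e(a+i)=\sum_{j<N}\binom ij\Delta^j\bar x_e(a)+\sum_{l=0}^{i-N}\binom{i-1-l}{N-1}\Delta^N\bar x_e(a+l).$$

Here $i\le h-1<Nw/12$. Since $\binom iN\le(3i/N)^N$, the last sum has absolute value at most

$$\binom iN(2/w)^Nb_{\max}\le2^{-N}b_{\max}.$$

On each block, let $y_e$ be the first sum plus $2^{-N}b_{\max}$. Let $y_e=0$ outside $W_e$. Then $y\ge\bar x\ge0$, and the total of $y-\bar x$ over all links and slots is at most

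$$\xi=2^{1-N}|E|M'b_{\max}.$$

Consequently $B_v^y(t)\ge-\xi$ for all $t$, and $|B_v^y(M')|\le\xi$.

**Third**, we restore (2). Only nodes $v\ne s,r$ with $\ell(s,v)+\ell(v,r)\le M'$ need attention, since all links at other intermediate nodes have empty windows. For each such $v$, add two shipments that do not wait:

* $\xi$ units along a shortest $s$–$v$ path, leaving at offset $0$;
* $\xi+B_v^y(M')\in[0,2\xi]$ units along a shortest $v$–$r$ path, leaving at offset $M'-\ell(v,r)$.

These shipments change no backlog except that of $v$. By the definition of the windows, $B_v^y$ is zero before $\ell(s,v)$ and constant from $M'-\ell(v,r)$ on. The new backlog is therefore zero in those two ranges, and equals $B_v^y+\xi\ge0$ between them.

The shipments use only the first or last slots of windows. Those slots are singleton blocks, so the polynomial form is preserved.

**Finally**, on each link the total excess over $\bar x$ is at most $\xi+3|V|\xi\le4|V|\xi\le\eta b_{\min}$. Dividing by $1+\eta$ restores (1) and gives the required regular schedule. ∎

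### 8.6 Proof of Thm. 6.1

The sets $\mathcal P$ and $\Gamma\cap[1,M_U]$ have $O(\delta^{-1}\log M_U)$ elements. Step 3 solves polynomially many linear programs of polynomial size. By (A1), (A2) and Lem. 5.4, where $\log(1/\eta)=\log T_{\max}$, the running time is polynomial.

Every candidate satisfies (1) and (2) with an admissible period. In Step 1 this holds because all departures lie in $[0,M_Q-1]$, so different batches never meet.

Fix a feasible $T^*$, and write $M^*=M_{T^*}$ and $\Lambda^*=\Lambda_{T^*}$. It suffices to find candidates of value at least $D$ whose labels obey the stated bounds.

**First**, choose $T\in\mathcal P\cap[T^*,(1+\delta)T^*]$. By Lem. 4.1, Step 2 gives a candidate of value $D$ with label at most

$$\begin{aligned}(1+\delta)M^*+(1+\gamma)(T-1)&\le\Lambda^*+T^*-1+\delta M^*+(1+\gamma)\delta T^*\\&\le(1+4\delta)\Lambda^*+T^*-1.\end{aligned}\tag{11}$$

The last step uses (3) and $1+\gamma\le3\gamma$.

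If $M^*>T^*$, then $\Lambda^*\ge(1+\gamma)(T^*-1)$. So (11) is at most $(1+\frac1{1+\gamma}+\epsilon)\Lambda^*$.

If $M^*\le T^*$, then $M_Q\le M^*\le T^*$. Step 1 then uses a period at most $T^*$ and has label at most $\Lambda^*$. This proves the second bound of the theorem.

**Second**, assume $T^*<T_{\max}$. There are three cases.

*Case 1: $T^*<1/\delta$ and $M^*<1/\delta^2$.* Step 3 gives label $\Lambda^*$.

*Case 2: $T^*<1/\delta$ and $M^*\ge1/\delta^2$.* Then $T^*\le\delta\Lambda^*$, so (11) is at most $(1+5\delta)\Lambda^*$.

*Case 3: $T^*\ge1/\delta$.* Since $T^*+1$ is admissible, there is a $T\in\mathcal P$ with $T^*+1\le T\le(1+\delta)(T^*+1)$. Thus $\rho=T/T^*$ satisfies

$$1+\eta\le\rho\le(1+\delta)^2.$$

Choose $M\in\Gamma$ with $\lceil\rho M^*\rceil\le M\le(1+\delta)\lceil\rho M^*\rceil$. By the bound following Lem. 4.1,

$$M\le(1+\delta)^3(M^*+1)\le M_U.$$

Lem. 4.2 gives $F(T,M)\ge\rho D\ge(1+\eta)D$. So Step 4 produces a schedule of value at least $D$. Its label is at most

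$$(1+\delta)M+\gamma T\le(1+\delta)^4(M^*+1+\gamma T^*)\le(1+\delta)^4(\Lambda^*+2).$$

By (3), $\Lambda^*\ge1/(2\delta)$, so $2\le4\delta\Lambda^*$. The label is therefore at most

$$(1+\delta)^8\Lambda^*\le\exp(\epsilon/2)\,\Lambda^*\le(1+\epsilon)\Lambda^*.\qquad∎$$
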